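\documentclass[fleqn,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
\textbf{\LARGE Testing Monotonicity of a Dose-Response Function\\[2mm]
with Proportionally Many Covariates}

\vspace*{5mm}
Claude. Autonomous unpublished manuscript

\vspace*{8mm}
{\Large\bf Abstract}
\end{center}

Existing tests of whether an average dose-response function is monotone rely on accurate
first-step estimates of the generalized propensity score and the outcome regression. With $k$
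covariates, $n$ observations, $k/n\to\kappa\in(0,1)$ and no sparsity, neither function can be
estimated consistently. We determine what can be tested in this regime when the treatment
follows a linear model and the outcome is bounded but otherwise unrestricted. For normal
treatment errors, we construct a test that controls size in finite samples under every covariate
distribution. With Gaussian covariates, violations of order $n^{-1/2}$ can be detected if and
only if the limit of the in-sample $R^2$ of the treatment regression is below one half. Above
this threshold we obtain the minimax exponent in closed form. For a general error density $f$,
a polynomial rate is attainable if and only if $1/f$ extends to an entire function of at most
Gaussian growth. For instance, Student errors with five degrees of freedom permit the root-$n$
rate, whereas with six degrees of freedom no test attains any polynomial rate.

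\section{Introduction}

Whether a larger dose always helps on average is a basic question in the evaluation of a
continuous treatment. Hsu, Huber, Lee and Liu (2022), HHLL hereafter, express monotonicity of
the average dose-response function (ADF) as countably many moment inequalities and estimate the
moments at the root-$n$ rate by double debiased machine learning. They require consistent
estimators of the outcome regression and of the generalized propensity score (GPS), with a
product of errors of smaller order than $n^{-1/2}$. Their sufficient conditions for the lasso
allow about $n^{3/20}$ relevant regressors. Unconfoundedness, however, is often credible only
after adjusting for many covariates, none of which is known to be negligible. The simulations of
HHLL already use 100 covariates with as few as 200 observations. This raises the question of how
high-dimensional the data can be before monotonicity ceases to be testable at the root-$n$ rate.

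In this paper, we answer the question for the linear treatment model, whose normal version is
the standard specification of the GPS (Robins et al., 2000; Hirano and Imbens, 2004). The number
of covariates satisfies $k/n\to\kappa\in(0,1)$. We assume no sparsity and no model for the
outcome, so neither nuisance function is uniformly consistently estimable. There are three
results.

First, for normal treatment errors we construct a test that controls size for every $n$, every
$k$ and every covariate distribution. It weights by the density of the treatment given the
sufficient statistics of the treatment regression, and this density is known exactly.

Second, we find the minimax separation rate for Gaussian covariates with unknown covariance. Let
$R^2$ be the population coefficient of determination of the treatment regression, and let
$R^2_\kappa=1-(1-\kappa)(1-R^2)$ be the limit of its unadjusted sample counterpart. The root-$n$
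rate is attainable if and only if $R^2_\kappa<1/2$, in which case our finite-sample test attains
it. Otherwise the rate is $n^{-r+o(1)}$ for an explicit exponent $r$.

Third, we characterize the error densities $f$ for which a polynomial rate is possible at all:
$1/f$ must extend to an entire function bounded by $Ce^{C|z|^2}$, and this suffices. Logistic
errors permit the root-$n$ rate for every $\kappa<1$ and $R^2<1$. Laplace errors and mixtures of
two normals permit no polynomial rate, however small $\kappa$ is and even if $f$ is known. A
strong assumption on the error law is therefore unavoidable if the outcome is left unrestricted.

Our paper is related to work on testing regression monotonicity, such as Juditsky and Nemirovski
(2002), Baraud et al.\ (2005) and Chetverikov (2019), where there is no confounding. The closest
results on confounding concern binary treatments. With an unrestricted outcome regression,
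Cattaneo et al.\ (2019) allow $k$ of order $n^{1/2}$, and Wang and Shah (2024) assume a sparse
propensity score. Su et al.\ (2023) reach $k$ of order about $n^{2/3}$ and pose the optimal
dimension as an open problem. With $k$ proportional to $n$, Jiang et al.\ (2025), Celentano and
Wainwright (2023) and Chen et al.\ (2024) assume a linear or generalized linear outcome model.
Celentano and Wainwright observe that the usual weighting estimators are inconsistent in this
regime and do not protect against a misspecified outcome model. We show that for a continuous
treatment the treatment model alone can suffice, and we determine when it does. As
$\kappa\to0$, our threshold becomes the finite-variance condition for inverse weights studied by
Khan and Tamer (2010).

Several of our tools have earlier sources. Weighting by assignment probabilities given a
sufficient statistic is due to Rosenbaum (1987), and the density we use is the classical
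unbiased estimator of a normal density (Ghurye and Olkin, 1969). We combine it with the
truncation of Catoni (2012) and a Brascamp--Lieb inequality on the sphere. The role of entire
functions in undoing normal noise was identified by Stefanski (1989) for measurement error
models. Our extrapolation step is in the spirit of Cook and Stefanski (1994), and analytic
continuation also determines the minimax exponents in Polyanskiy and Wu (2019). The lower bounds
apply the second-moment method to a prior of the type introduced by Kiefer and Schwartz (1965).

Section \ref{hyp} states the hypothesis and the model. Section \ref{test} constructs the
finite-sample test, and Section \ref{minimax} gives the minimax rate. Section \ref{num}
evaluates the rate numerically. Section \ref{gen} treats non-normal errors, and Section
\ref{concl} concludes. All proofs are in the Appendix.

\section{Monotonicity with Many Covariates}\label{hyp}

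We observe $n$ independent copies of $(Y,T,X)$, where $Y$ is the outcome, $T$ is the dose and
$X\in\mathbb{R}^k$. Let $\gamma(t,x)=E[Y|T=t,X=x]$. We maintain unconfoundedness, so that the
ADF is $\mu(t)=E[\gamma(t,X)]$. The hypothesis is that $\mu$ is weakly increasing on $[0,1]$.

As in HHLL, let $\mathcal{L}$ be the set of $\ell=(t_1,t_2,q^{-1})$ with $q\in\{2,3,\dots\}$,
$qt_1,qt_2\in\{0,\dots,q-1\}$ and $t_1>t_2$. Define
\begin{align*}
&w_\ell(t)=1(t_2\le t<t_2+q^{-1})-1(t_1\le t<t_1+q^{-1}),\\
&\nu(\ell)=\int w_\ell(t)\mu(t)dt,\qquad \Delta=\sup_{\ell\in\mathcal{L}}\nu(\ell).
\end{align*}
For continuous $\mu$, monotonicity is equivalent to $H_0:\Delta\le0$ by Lemma 2.2 of HHLL. We
measure the size of a violation by $\Delta$.

\begin{assumption}\label{A1}
{\bf (Linear Treatment Model):} $|Y|\le1$ and $T=m(X)+\sigma U$, where
$m(X)=\theta_0+X'\theta$. The error $U$ is independent of $X$ and has a known density $f$ with
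mean zero and variance one. The parameters $\theta_0$, $\theta$ and $\sigma>0$ are unknown.
\end{assumption}

\begin{assumption}\label{A2}
{\bf (Covariates):} $X$ is normal with unknown mean and unknown nonsingular covariance. For
fixed $C_0\ge1$ and $\tau>0$, we have $|E[T]|\le C_0$, $C_0^{-1}\le\sigma\le C_0$ and
$\var(m(X))\le\tau^2\sigma^2$.
\end{assumption}

Unless stated otherwise, $k=k_n$ and $k/n\to\kappa\in(0,1)$. Let $\mathcal{P}_n$ be the set of
distributions that satisfy both assumptions for a given $f$. Every $O_p$ and $o_p$ statement
under Assumption \ref{A2} is uniform over $\mathcal{P}_n$. For fixed $\alpha\in(0,1)$, the
minimax separation rate is
\begin{align*}
\rho_n=\inf\Big\{\rho>0:\ \inf_\phi\Big(\sup_{P\in\mathcal{P}_n:\,\Delta\le0}E_P[\phi]
+\sup_{P\in\mathcal{P}_n:\,\Delta\ge\rho}E_P[1-\phi]\Big)\le\alpha\Big\},
\end{align*}
where $\phi$ ranges over all tests. The largest population $R^2$ of the treatment regression in
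$\mathcal{P}_n$, and the corresponding limit of the in-sample $R^2$, are
\begin{align*}
R^2=\frac{\tau^2}{1+\tau^2},\qquad
R_\kappa^2=1-(1-\kappa)(1-R^2)=\frac{\tau^2+\kappa}{1+\tau^2}.
\end{align*}
We write $\varphi_s$ for the $\N(0,s^2)$ density, $\varphi=\varphi_1$, and $|\cdot|$ for the
Euclidean or Frobenius norm. The symbols $\X$, $\T$, $\U$ and $\m$ stack the $X_i'$, $T_i$,
$U_i$ and $m_i=m(X_i)$.

\section{Conditional GPS Monotonicity Test}\label{test}

Let $f=\varphi$. The fitted GPS is inconsistent when $k$ is proportional to $n$. We avoid it by
conditioning on the sufficient statistics of the treatment model.

\begin{itemize}
\item[Step 1.] (Conditional GPS) Regress $\T$ on a constant and $\X$ by least squares. Let $H$
be the hat matrix, $h_i=H_{ii}$, $M=I-H$, $d=\operatorname{rank}(M)$, $\hat\m=H\T$, $e=M\T$ and
$\hat\sigma^2=|e|^2/d$. With $s_i=|e|\sqrt{1-h_i}$, define
\begin{align*}
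\hat p_i(t)=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)\,s_i}
\Big(1-\frac{(t-\hat m_i)^2}{s_i^2}\Big)^{(d-3)/2}1(|t-\hat m_i|<s_i).
\end{align*}
\item[Step 2.] (Weighting) Let $Z_i(\ell)=Y_iw_\ell(T_i)/\hat p_i(T_i)$,
$x_q=\log(q^4/\alpha)$ and
\begin{align*}
\hat V(\ell)=\frac1n\sum_{i=1}^n\frac1{1-h_i}\int_{w_\ell\ne0}\frac{dt}{\hat p_i(t)},\qquad
b_i=\frac2{1-h_i}\sqrt{\frac{x_q}{n\hat V(\ell)}}.
\end{align*}
With $\vartheta(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, set
\begin{align*}
\hat\nu(\ell)=\frac1n\sum_{i=1}^n\frac{\vartheta(b_iZ_i(\ell))}{b_i},\qquad
\hat c(\ell)=2\sqrt{\frac{x_q\hat V(\ell)}n}+\frac1q\sqrt{\frac{8x_q}n}.
\end{align*}
If $d<3$, some $h_i=1$, or $\hat V(\ell)=\infty$, set $\hat\nu(\ell)=0$ and
$\hat c(\ell)=\infty$.
\end{itemize}

Let $\mathcal{F}$ be the $\sigma$-field generated by $(\X,\hat\m,|e|)$. The next lemma shows that
these weights remove the confounding exactly.

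\begin{lemma}\label{L3}
Suppose Assumption \ref{A1} holds with $f=\varphi$. If $d\ge3$ and $h_i<1$, then $\hat p_i$ is
the conditional density of $T_i$ given $\mathcal{F}$. If $\hat c(\ell)<\infty$, then
$E[Z_i(\ell)|\mathcal{F}]=\int w_\ell(t)\gamma(t,X_i)dt$.
\end{lemma}

We use the decision rule
\begin{align}
\text{Reject $H_0$ if $\hat\nu(\ell)>\hat c(\ell)$ for some $\ell\in\mathcal{L}$.}\label{rule}
\end{align}

\begin{thm}\label{T3}
Suppose Assumption \ref{A1} holds with $f=\varphi$.
\begin{enumerate}[(a)]
\item For every $n$, every $k$ and every distribution of $X$,
\begin{align*}
P\big(|\hat\nu(\ell)-\nu(\ell)|\le\hat c(\ell)\text{ for all }\ell\in\mathcal{L}\big)\ge1-\alpha.
\end{align*}
In particular, the test (\ref{rule}) has size at most $\alpha$.
\item If Assumption \ref{A2} also holds and $R_\kappa^2<1/2$, then
$\sup_{\ell\in\mathcal{L}}\sqrt{nq/x_q}\;\hat c(\ell)=O_p(1)$.
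\end{enumerate}
\end{thm}

On the event in (a), the test rejects as soon as some $\nu(\ell)$ exceeds $2\hat c(\ell)$. By
(b), it therefore detects $\Delta\ge Cn^{-1/2}$ for a large constant $C$. Since
$|\nu(\ell)|\le2/q$, restricting the test to $q\le n$ does not affect this conclusion. The test
also detects local violations. If $\mu$ is H\"older continuous of order $s\le1$, the moments
with $q\asymp(n/\log n)^{1/(2s+1)}$ reveal any drop of size $C(\log n/n)^{s/(2s+1)}$. This is
the rate available without covariates (Baraud et al., 2005).

The threshold has a simple explanation. Given $\mathcal{F}$, the dose $T_i$ is approximately
$\N(\hat m_i,\sigma^2(1-\kappa))$, while the fitted values $\hat m_i$ have variance
$\sigma^2(\tau^2+\kappa)$ across units. The inverse weights have bounded second moment when
$\tau^2+\kappa<1-\kappa$, that is, when $R_\kappa^2<1/2$. Thus overfitting costs as much overlap
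as true predictability of the dose. We show next that no other test can avoid this cost.

\section{Minimax Separation Rate}\label{minimax}

Define the following numbers, all of which lie in $(0,1)$:
\begin{align}
&\beta=\frac{\tau^2(1-\kappa)}{\tau^2+\kappa},\qquad u_1=\sqrt{\frac{1-\beta}{1+\beta}},\qquad
u_2=\frac{\sqrt{1-\beta^2}}{1+\tau^2},\notag\\
&\lambda=\frac{1-u_1}{1+u_1},\qquad\zeta=\frac{1-u_2}{1+u_2}.\label{const}
\end{align}
The exponent of interest is
\begin{align}
r=\frac{\log\zeta}{2\log\lambda}.\label{r}
\end{align}
Because $u_2/u_1=(1+\beta)/(1+\tau^2)$, the difference $\zeta-\lambda$ has the sign of
$\tau^2-\beta$, which is the sign of $R_\kappa^2-1/2$. Hence $r=1/2$ at the threshold and
$0<r<1/2$ above it.

When $R_\kappa^2\ge1/2$, we estimate $N(t)=\int_0^t\mu(s)ds$ by damping the inverse weights and
extrapolating back to zero damping.

\begin{itemize}
\item[Step 1.] (Damped weights) For $h\in(0,1)$ and complex $A$, let $z_h(A)=(1-A)/(1-hA)$. For
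$\re A<1/h$, let
\begin{align*}
K_h(y;A)=\sqrt{2\pi}\Big(\frac{1-h}{1-hA}\Big)^{1/2}\exp\big(z_h(A)y^2/2\big).
\end{align*}
The value $A=0$ gives the undamped weight.
\item[Step 2.] (Extrapolation) Let
\begin{align*}
A(\omega)=\frac1{\tau^2}\Big(\frac1{u_2}\cdot\frac{1-\omega}{1+\omega}-1\Big),\qquad
J=\Big\lceil\frac{\log n}{2\log(1/\lambda)}\Big\rceil,
\end{align*}
so that $A(\zeta)=0$. Let $W_h(y)$ be the Taylor polynomial of degree $J$ of
$\omega\mapsto K_h(y;A(\omega))$ at zero, evaluated at $\omega=\zeta$. It is real and well
defined for $h$ near $\kappa$; where it is undefined, set the corresponding summand below to
zero. For multiples $t$ of $2^{-\lceil\log_2n\rceil}$, define
\begin{align*}
\hat N(t)=\frac{\hat\sigma}n\sum_{i=1}^nY_i\,
W_{h_i}\Big(\frac{e_i}{\hat\sigma\sqrt{1-h_i}}\Big)1(0\le T_i<t).
\end{align*}
For other $t\in[0,1]$, use the nearest grid point.
\end{itemize}

\begin{lemma}\label{L4}
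Suppose Assumptions \ref{A1} and \ref{A2} hold with $f=\varphi$ and $R_\kappa^2\ge1/2$. Then
$\sup_{t\in[0,1]}|\hat N(t)-N(t)|=O_p(n^{-r+\delta})$ for every $\delta>0$.
\end{lemma}

Each $\nu(\ell)$ is a signed sum of four values of $N$. Any estimator of $N$ with uniform error
$O_p(\delta_n)$ thus estimates $\Delta$ at the same rate, and thresholding this estimate shows
that $\rho_n=O(\delta_n)$. The next theorem states that our two procedures are optimal.

\begin{thm}\label{T4}
Suppose Assumptions \ref{A1} and \ref{A2} hold with $f=\varphi$.
\begin{enumerate}[(a)]
\item If $R_\kappa^2<1/2$, then $\rho_n\asymp n^{-1/2}$.
\item If $R_\kappa^2=1/2$, then $\rho_n=n^{-1/2+o(1)}$ and $\sqrt n\rho_n\to\infty$.
\item If $R_\kappa^2>1/2$, then $\rho_n=n^{-r+o(1)}$, with $r<1/2$ given by (\ref{r}).
\item If $k/n\to\kappa\in(0,1)$ is replaced by $k\ge n-1$, then $\liminf_n\rho_n>0$.
\end{enumerate}
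\end{thm}

The least favorable distributions in (a)--(c) are simple. The outcome is binary, $\sigma=1$, and
$\gamma$ is a smooth function of $t$ and $m(x)$ alone. The covariance matrix of $X$ has one
eigenvalue close to $1-\kappa$ and all others equal to one. Knowledge of these features would
therefore not improve the rate.

\section{Numerical Illustration}\label{num}

Table \ref{tab} evaluates the exponent in Theorem \ref{T4}. As $\kappa\to0$ it tends to
$\min\{1/2,1-R^2\}$, which reflects limited overlap alone. As $\kappa\to1$ it tends to zero.

\begin{table}[htp]
\begin{center}
\caption{Minimax exponent $\min\{1/2,r\}$}\label{tab}
\begin{tabular}{ccccc}
\hline\hline
$\kappa$&$R^2=0.1$&$R^2=0.2$&$R^2=0.5$&$R^2=0.8$\\\hline
0.25&0.50&0.50&0.39&0.16\\
0.50&0.47&0.43&0.29&0.12\\
0.75&0.36&0.32&0.21&0.09\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

The treatment equation in the simulations of HHLL is a normal linear model with 100 Gaussian
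covariates. Its two coefficient sequences give $R^2\approx0.10$ and $R^2\approx0.20$. At $n=200$
the values of $R_\kappa^2$ are about $0.55$ and $0.60$, and at $n=400$ they are about $0.33$ and
$0.40$. The threshold for an unrestricted outcome thus lies between their two smallest sample
sizes.

\section{Testing Monotonicity with Non-Normal Errors}\label{gen}

We now ask which property of the normal density makes a polynomial rate possible.

\begin{assumption}\label{A3}
$f$ is bounded and continuous, has a finite fourth moment, and satisfies
$f(u)\ge c_fe^{-C_fu^2}$ for all $u$ and some $c_f,C_f>0$.
\end{assumption}

\begin{thm}\label{T6}
Suppose Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. For every $\kappa\in(0,1)$ and
$\tau>0$:
\begin{enumerate}[(a)]
\item $\rho_n=O(n^{-\delta})$ for some $\delta>0$ if and only if $1/f$ extends to an entire
function whose modulus is at most $Ce^{C|z|^2}$ for some $C$.
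\item If $1/f$ extends to an entire function whose modulus is at most $Ce^{C|z|}$ for some $C$,
then $\rho_n\asymp n^{-1/2}$.
\end{enumerate}
\end{thm}

For the logistic density, $1/f(u)$ is proportional to $1+\cosh(\pi u/\sqrt3)$, so (b) applies.
For the standardized Student density with $j\ge5$ degrees of freedom, $1/f(u)$ is proportional
to $(j-2+u^2)^{(j+1)/2}$. This is a polynomial for odd $j$, so the rate is $n^{-1/2}$. It has
branch points for even $j$, so there is no polynomial rate. The condition in (a) also fails for
the Laplace density, which has a kink, and for any mixture of two distinct normal densities,
which has complex zeros. In particular, no polynomial rate is possible over a class of error
laws that contains one such mixture, however close it is to the normal.

The reason is that the data reveal $m(X_i)$ only up to approximately normal noise of
non-vanishing variance. The conditional mean of a feasible weight is then a Gaussian
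convolution, and it must approximate $1/f$.

\section{Conclusion}\label{concl}

Monotonicity of the ADF can be tested at the root-$n$ rate with proportionally many covariates,
without sparsity and without an outcome model. In the normal linear treatment model with
Gaussian covariates, this is possible exactly when the limiting in-sample $R^2$ is below one
half, and the minimax exponent is explicit above that value. For other error laws, the existence
of a polynomial rate is decided by the analytic continuation of $1/f$.

The results have three limitations. They use a correctly specified treatment model, so they
complement those of HHLL, which allow a flexible GPS and $k>n$ under sparsity. The test
(\ref{rule}) is conservative, and we have not studied its power by simulation. Finally, the
factor $n^{o(1)}$ in Theorem \ref{T4}(b) and (c) remains undetermined.

\newpage
\begin{center}{\Large APPENDIX}\end{center}
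\appendix

\noindent
The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the
distribution in $\mathcal{P}_n$. We write $\iota_i$ for the $i$th unit vector.

\section{Appendix for Section \ref{test}}

\noindent{\bf Proof of Lemma \ref{L3}:}\\
Given $\X$, the vector $e=\sigma M\U$ is independent of $\hat\m$ and spherically symmetric in the
range of $M$. Given $\mathcal{F}$, the direction $\xi=e/|e|$ is therefore uniform on the unit
sphere of this $d$-dimensional space. The vector $v_i=M\iota_i/\sqrt{1-h_i}$ has length one, and
$T_i=\hat m_i+s_iv_i'\xi$. The formula for $\hat p_i$ is the density of one coordinate of a
uniform point on the sphere, shifted and scaled. The second claim follows from
$E[Y_i|\X,\T]=\gamma(T_i,X_i)$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{T3}:}\\
(a) We use the following inequality of Barthe et al.\ (2006), which extends Carlen et al.\
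(2004); see also Section 3.1 of Barthe et al.\ (2011). Let $\xi$ be uniform on the unit sphere of
a Euclidean space. Let $v_i$ be unit vectors and $c_i>0$ with $\sum_ic_iv_iv_i'\preceq I$. Then
for nonnegative measurable $g_i$,
\begin{align}
E\Big[\prod_ig_i(v_i'\xi)^{c_i/2}\Big]\le\prod_i\big(E[g_i(v_i'\xi)]\big)^{c_i/2}.\label{BL}
\end{align}
It applies given $\mathcal{F}$ with $c_i=1-h_i$, because $\sum_ic_iv_iv_i'=M$ is the identity on
the range of $M$.

Fix $\ell$ and work on the $\mathcal{F}$-measurable event $\hat c(\ell)<\infty$. Let
$\nu_i=\int w_\ell(t)\gamma(t,X_i)dt$, $\bar\nu=n^{-1}\sum_i\nu_i$ and
$b=(x_q/(n\hat V))^{1/2}$, so that $c_ib_i/2=b$. For all real $x$ we have
$e^{\vartheta(x)}\le1+x+x^2/2$. The $Y_i$ are independent given $(\X,\T)$, and the conditional
law of $Y_i$ depends only on $(T_i,X_i)$. Apply Jensen's inequality to each $Y_i$, then
(\ref{BL}), then Lemma \ref{L3} with $E[Z_i^2|\mathcal{F}]\le\int_{w_\ell\neq0}dt/\hat p_i(t)$.
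This gives
\begin{align*}
E[e^{nb\hat\nu}|\mathcal{F}]
&=E\Big[\prod_i\big(e^{\vartheta(b_iZ_i)}\big)^{c_i/2}\Big|\mathcal{F}\Big]
\le\prod_i\Big(1+b_i\nu_i+\frac{b_i^2}2E[Z_i^2|\mathcal{F}]\Big)^{c_i/2}\\
&\le\exp(nb\bar\nu+nb^2\hat V).
\end{align*}
By Markov's inequality, $\hat\nu-\bar\nu$ exceeds $2(x_q\hat V/n)^{1/2}$ with conditional
probability at most $e^{-x_q}$. The same holds for $\bar\nu-\hat\nu$, because $\vartheta$ is
odd. Unconditionally, the $\nu_i$ are i.i.d.\ with mean $\nu(\ell)$ and $|\nu_i|\le2/q$.
Hoeffding's inequality gives $P(|\bar\nu-\nu(\ell)|>q^{-1}(8x_q/n)^{1/2})\le2e^{-x_q}$. There
are $q(q-1)/2$ indices for each $q$, so the total failure probability is at most
$2\alpha\sum_{q\ge2}(q^{-2}-q^{-3})<\alpha$.

(b) For normal covariates, $(h_i-1/n)/(1-1/n)$ has the Beta$(k/2,(n-1-k)/2)$ distribution.
Chi-square tail bounds and a union bound give
\begin{align}
\max_i|h_i-\kappa|=o_p(1),\qquad\hat\sigma/\sigma=1+O_p(n^{-1/2}).\label{lev}
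\end{align}
Given $\X$, we have $\hat m_i\sim\N(m_i,\sigma^2h_i)$. Hence
$\max_i|\hat m_i|=O_p(\sqrt{\log n})$, and $z=(t-\hat m_i)/s_i$ is $o_p(1)$ uniformly in $i$ and
$t\in[0,1]$. Since $\tau^2+\kappa<1-\kappa$, we can choose $a>1/(1-\kappa)$ and $\epsilon>0$
with $a(\tau^2+\kappa+\epsilon)<1$. Use $s_i^2=d\hat\sigma^2(1-h_i)$,
$\Gamma(d/2)/\Gamma((d-1)/2)\asymp\sqrt d$ and $-\log(1-z^2)\le z^2/(1-z^2)$. With probability
approaching one, for all $i$,
\begin{align*}
\sup_{t\in[0,1]}\frac1{(1-h_i)\hat p_i(t)}
\le C\exp\Big(\frac{a(\hat m_i-E[T])^2}{2\sigma^2}\Big)1(h_i\le\kappa+\epsilon).
\end{align*}
By convexity, the mean of the right side is at most its value with $h_i$ replaced by
$\kappa+\epsilon$, which is at most $C(1-a(\tau^2+\kappa+\epsilon))^{-1/2}$. Markov's inequality
yields $\sup_\ell q\hat V(\ell)=O_p(1)$, and (b) follows. \hfill$\square$

\section{Appendix for Section \ref{minimax}}\label{appB}

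\noindent{\bf Proof of Lemma \ref{L4}:}\\
Let $y_i=e_i/(\sigma\sqrt{1-h_i})$ and $x_i(t)=(t-m_i)/\sigma$. By Assumption \ref{A2},
\begin{align}
\sup_{t\in[0,1]}E[\exp(ax_i(t)^2/2)]\le C\quad\text{for each fixed }a<\tau^{-2}.\label{mom}
\end{align}
Given $\X$ and $U_i=x$, the variable $y_i$ is $\N(x\sqrt{1-h_i},h_i)$. For $\re z<1/h_i$, a
Gaussian integral gives
\begin{align}
\varphi(x)E[e^{zy_i^2/2}|\X,U_i=x]=\{2\pi(1-h_iz)\}^{-1/2}\exp(-z_{h_i}(z)x^2/2).\label{gauss}
\end{align}
The map $z_h$ is its own inverse, and $1-hz_h(A)=(1-h)/(1-hA)$. So for an interval
$I\subset[0,1]$,
\begin{align}
E[\sigma Y_iK_{h_i}(y_i;A)1(T_i\in I)|\X]=\int_I\gamma(t,X_i)e^{-Ax_i(t)^2/2}dt.\label{unb}
\end{align}

\emph{Size of the weights.} The map $A(\cdot)$ sends the unit disc to
$\{\re A>-\tau^{-2}\}$. Substituting (\ref{const}) gives $A(-\lambda)=1/\kappa$ and
$A(\lambda)=(2R_\kappa^2-1)/(2R_\kappa^2-\kappa)=z_\kappa(z_0)$, where $z_0=1/(2R_\kappa^2)$.
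Thus $\re A<1/\kappa$ on $\{|\omega|<\lambda\}$. The real M\"obius map $z_\kappa\circ A$ sends
$\lambda$ to $z_0$ and tends to $-\infty$ as $\omega\downarrow-\lambda$. It therefore sends
$\{|\omega|<\lambda\}$ onto $\{\re z<z_0\}$.

Fix $\lambda_1\in(0,\lambda)$ and put $\Lambda=(\zeta/\lambda_1)^J$. Recall that
$\zeta\ge\lambda$. By Cauchy's estimates on $|\omega|=\lambda_1$, there are $z_1\in(0,z_0)$ and
$\epsilon>0$ such that
\begin{align}
|W_h(y)|+|\partial_s\{sW_h(y/s)\}|\le C\Lambda e^{z_1y^2/2}
\quad\text{if }|h-\kappa|\le\epsilon\text{ and }|s-1|\le\epsilon.\label{env}
\end{align}
The function $-z_\kappa$ is increasing on $(-\infty,1/\kappa)$, and it equals $\tau^{-2}$ at
$2z_0<1/\kappa$. After decreasing $\epsilon$, (\ref{gauss}) with $z=2z_1$ and (\ref{mom}) imply
\begin{align}
E\big[e^{z_1y_i^2}1(0\le T_i\le1,\ |h_i-\kappa|\le\epsilon)\big]\le C.\label{sec}
\end{align}
By (\ref{lev}) we may work on the $\X$-measurable event $\max_i|h_i-\kappa|\le\epsilon$. By
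(\ref{lev}), (\ref{env}) and (\ref{sec}), replacing $\hat\sigma$ with $\sigma$ changes $\hat N$
by $O_p(\Lambda n^{-1/2})$ uniformly in $t$. We make this replacement.

\emph{Bias.} Fix $\zeta_1\in(\zeta,1)$. By (\ref{unb}) and Cauchy's formula, at grid points
\begin{align*}
E[\hat N(t)|\X]=\frac1n\sum_i\int_0^t\gamma(s,X_i)B_J(x_i(s))ds,
\end{align*}
where $B_J(x)$ is the Taylor polynomial of degree $J$ of $\omega\mapsto e^{-A(\omega)x^2/2}$,
evaluated at $\zeta$. This function of $\omega$ equals one at $\zeta$. Cauchy's estimates on
$|\omega|=\zeta_1$ give $|B_J(x)-1|\le C(\zeta/\zeta_1)^Je^{ax^2/2}$ for some $a<\tau^{-2}$.
Also, $E\int_0^1|n^{-1}\sum_i\gamma(s,X_i)-\mu(s)|ds\le n^{-1/2}$. By (\ref{mom}),
\begin{align*}
\max_t|E[\hat N(t)|\X]-N(t)|=O_p\big((\zeta/\zeta_1)^J+n^{-1/2}\big).
\end{align*}

\emph{Variance.} Condition on $\X$. Let $P_i$ be the projection onto the span of the orthogonal
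vectors $M\iota_i$ and $H\iota_i$. The pair $(T_i,y_i)$ is a function of $P_i\U$, and
\begin{align*}
\sum_iP_i=M\operatorname{diag}\big((1-h_i)^{-1}\big)M+H\operatorname{diag}(h_i^{-1})H\preceq CI.
\end{align*}
On the $j$th Wiener chaos of $\U$, $j\ge1$, the conditional expectation $\mathcal{E}_i$ given
$P_i\U$ acts as $P_i^{\otimes j}\preceq P_i\otimes I^{\otimes(j-1)}$. So
$\sum_i\mathcal{E}_i\preceq CI$ on centered functions. For centered functions $g_i$ of $P_i\U$
with sum $S$, it follows that
\begin{align*}
E[S^2]=\sum_iE[g_i\,\mathcal{E}_iS]\le\Big(\sum_iE[g_i^2]\Big)^{1/2}\big(CE[S^2]\big)^{1/2}.
\end{align*}
Thus $\var(\sum_ig_i)\le C\sum_i\var(g_i)$. The $Y_i$ are independent given $(\X,\T)$, so the
increment $\hat N(I)$ over a dyadic interval $I$ satisfies
\begin{align*}
\var(\hat N(I)|\X)\le C\Lambda^2n^{-2}\sum_iE[e^{z_1y_i^2}1(T_i\in I)|\X].
\end{align*}
Sum this over the intervals of one dyadic level and use (\ref{sec}). The largest centered
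increment at that level then has mean absolute value at most $C\Lambda n^{-1/2}$. Each grid
interval $[0,t)$ is a union of at most one interval from each of $O(\log n)$ levels. Hence
$\max_t|\hat N(t)-E[\hat N(t)|\X]|=O_p(\Lambda n^{-1/2}\log n)$.

Rounding $t$ costs at most $1/n$. Since $\lambda^J\asymp n^{-1/2}$ and $\zeta^J\asymp n^{-r}$, the
total error is $n^{-r}O_p((\lambda/\lambda_1)^J\log n+\zeta_1^{-J})$. Taking $\lambda_1$ close to
$\lambda$ and $\zeta_1$ close to one proves the lemma. \hfill$\square$

\bigskip
The lower bounds rest on the next lemma. For a continuous
$g:\mathbb{R}^2\to[-\epsilon,\epsilon]$ and a positive definite $3\times3$ matrix $G$, define
\begin{align*}
F(G)=E[g(\xi_0,\xi_1)g(\xi_0,\xi_2)],\qquad(\xi_0,\xi_1,\xi_2)\sim\N(0,G).
\end{align*}
Call $G$ exchangeable if it is unchanged when $\xi_1$ and $\xi_2$ are swapped. Its partial
correlation is the correlation of $\xi_1$ and $\xi_2$ given $\xi_0$.

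\begin{lemma}\label{LB}
Let $V=(V_{i0},V_{i1},V_{i2})_{i\le n}$ be a random $n\times3$ matrix of rank three whose law is
invariant under left multiplication by orthogonal matrices. Let $G_n$ lie in a fixed compact set
of positive definite matrices, and suppose that
\begin{align}
&P(|V'V/n-G_n|>x)\le C_1e^{-c_1nx^2}\quad\text{for }0<x\le1,\label{conc}\\
&|F(G_n)|\le\epsilon^2/n,\qquad|\nabla F(G_n)|\le C_2\epsilon^2/\sqrt n.\label{small}
\end{align}
There are $C$ and $\epsilon_0>0$, depending only on the compact set and $C_1,c_1,C_2$, such that
for $\epsilon\le\epsilon_0$ and $n\ge n(\epsilon)$,
\begin{align*}
E\Big[\prod_{i=1}^n\{1+g(V_{i0},V_{i1})g(V_{i0},V_{i2})\}\Big]\le1+C\epsilon^2.
\end{align*}
The second condition in (\ref{small}) follows from the first if $G_n$ is exchangeable with
partial correlation bounded below by a positive constant.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{LB}:}\\
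We first compare $V$ with a matrix of independent rows. Fix $G$. For a row vector $v$, let
$\phi(v)=g(\xi_0,\xi_1)g(\xi_0,\xi_2)$ with $\xi=vG^{1/2}$. Let $O$ be a uniformly distributed
$n\times3$ matrix with orthonormal columns, and put
$\Pi(S)=E[\prod_i\{1+\phi((OS^{1/2})_i)\}]$. The function $\Pi$ is continuous. By invariance,
$\Pi(nI)$ is the conditional mean of the product in the lemma given $V'V=nG$.

Let $w_j$ be the density of the three-dimensional Wishart law with $j$ degrees of freedom and
scale $I$. For $j\ge4$ it has a finite supremum $\bar w_j$. Its mode is $(j-4)I$, and Stirling's
formula gives $\bar w_j\sim w_j(jI)\sim C_wj^{-3}$ for a constant $C_w$. Consider $n$ independent
rows, each with density $(1+\phi)/(1+F(G))$ relative to $\N(0,I)$. Their Gram matrix has density
$\Pi w_n/(1+F(G))^n$. The relative density lies in $[\varpi,\varpi^{-1}]$, where
$\varpi=(1-\epsilon^2)/(1+\epsilon^2)$. We can therefore bound the law of the first four rows by
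$\varpi^{-4}$ times the standard normal law, and write each other row as a mixture that gives
weight $\varpi$ to the standard normal law. Convolution does not increase the supremum of a
density. So the density of the Gram matrix is at most $\varpi^{-4}E[\bar w_{4+B}]$, where $B$ is
binomial with parameters $n-4$ and $\varpi$. By continuity this bound holds at $nI$, and
\begin{align}
\Pi(nI)\le\frac{E[\bar w_{4+B}]}{\varpi^4w_n(nI)}(1+F(G))^n
\le(\varpi^{-7}+o(1))e^{nF(G)}.\label{comp}
\end{align}
The $o(1)$ term depends only on $n$ and $\epsilon$.

Differentiating the normal density shows that the second derivatives of $F$ are bounded by
$C\epsilon^2$ on a ball of fixed radius around $G_n$. Use Taylor's formula and (\ref{small})
inside this ball, and $F\le\epsilon^2$ outside it. This gives
\begin{align*}
nF(G)\le C\epsilon^2\big(1+n\min\{|G-G_n|^2,1\}\big).
\end{align*}
At $G=V'V/n$, the variable $n\min\{|G-G_n|^2,1\}$ has an exponential tail by (\ref{conc}).
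Taking expectations in (\ref{comp}) proves the bound.

For the last claim, $F$ is invariant under the swap, so $D=\nabla F(G_n)$ is too. If $G$ is
exchangeable with nonnegative partial correlation, then $\xi_1$ and $\xi_2$ are i.i.d.\ given
$\xi_0$ and a common normal factor, and hence $F(G)\ge0$. If $D\neq0$, this applies to
$G=G_n-n^{-1/2}D/|D|$ for large $n$. Taylor's formula gives
$0\le\epsilon^2/n-|D|/\sqrt n+C\epsilon^2/n$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{T4}:}\\
The upper bound in (a) follows from Theorem \ref{T3} at level $\alpha/3$. Those in (b) and (c)
follow from Lemma \ref{L4}. We prove the lower bounds.

\emph{The prior.} Let $\tau_n=\tau-n^{-1/4}$ and $\varsigma^2=\tau_n^2n/k$. Draw
$\eta\in\mathbb{R}^k$ with density proportional to $(1+|\eta|^2)^{-n/2}$, which is integrable
because $k<n$. Given $\eta$, let
\begin{align*}
X\sim\N(0,(I+\eta\eta')^{-1}),\qquad m(X)=\varsigma X'\eta,\qquad\sigma=1.
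\end{align*}
The variance of $m(X)$ is $\tau_\eta^2=\varsigma^2|\eta|^2/(1+|\eta|^2)$, and the last ratio is
Beta$(k/2,(n-k)/2)$. So with prior probability approaching one,
\begin{align}
\tau-2n^{-1/4}\le\tau_\eta\le\tau,\label{good}
\end{align}
and Assumption \ref{A2} then holds. The prior cancels the determinant in the likelihood, so the
joint density of $(\eta,\X)$ is proportional to $\exp(-|\X|^2/2-|\X\eta|^2/2)$. Two facts follow.
The marginal law of $\X$ is invariant under left multiplication by orthogonal matrices. Given
$\X$, the vector $\m$ is $\varsigma$ times a standard normal vector in the column space of $\X$.

Let $Y\in\{-1,1\}$, with $\gamma=0$ under the null and $\gamma(t,x)=g(t,m(x))$ under the
alternative. Let $Q_0$ and $Q_1$ be the resulting mixture laws of the sample. They give the same
law to $(\X,\T)$. The likelihood ratio is the mean of $\prod_i\{1+Y_ig(T_i,m_i)\}$ over the law
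of $\m$ given $(\X,\T)$. If $\tilde\m$ is a conditionally independent copy of $\m$ given
$(\X,\T)$, then
\begin{align}
1+\chi^2(Q_1,Q_0)=E\Big[\prod_i\{1+g(T_i,m_i)g(T_i,\tilde m_i)\}\Big].\label{chi}
\end{align}

\emph{The Gram matrix.} The law of $V=(\T,\m,\tilde\m)$ is left-invariant. Express $V$ in an
orthonormal basis of $\mathbb{R}^n$ whose first $k$ vectors span the column space of $\X$. Its
rows are then independent and centered normal. The last $n-k$ rows have covariance
$\operatorname{diag}(1,0,0)$. The first $k$ rows have variances
$(1+\varsigma^2,\varsigma^2,\varsigma^2)$, covariance $\varsigma^2$ between the first coordinate
and each of the others, and covariance $\varsigma^4/(1+\varsigma^2)$ between the last two.
Bernstein's inequality gives (\ref{conc}) with
\begin{align*}
G_n=E[V'V/n]=\begin{pmatrix}1+\tau_n^2&\tau_n^2&\tau_n^2\\
\tau_n^2&\tau_n^2&\tau_n^4/(\tau_n^2+k/n)\\
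\tau_n^2&\tau_n^4/(\tau_n^2+k/n)&\tau_n^2\end{pmatrix}.
\end{align*}
Let $a_n=\tau_n^2/(1+\tau_n^2)$, and let $\beta_n,u_{1n},\lambda_n$ be given by (\ref{const}) at
$(k/n,\tau_n)$. Under $\N(0,G_n)$ and given $\xi_0=t$, the variables $\xi_1$ and $\xi_2$ have mean
$a_nt$, variance $a_n$ and correlation $\beta_n\to\beta>0$.

Fix $\epsilon$ so small that the bound of Lemma \ref{LB} makes the total variation distance
between $Q_0$ and $Q_1$ less than $(1-\alpha)/2$. Let $\ell_0=(1/2,0,1/2)$. For large $n$, we
obtain the following implication. If $|g|\le\epsilon$, $|F(G_n)|\le\epsilon^2/n$, and
$\nu(\ell_0)\ge\rho$ whenever (\ref{good}) holds, then $\rho_n\ge\rho$.

\emph{Choice of $g$.} Let $\psi_j$ be the orthonormal Hermite functions on $\mathbb{R}$. We use
the classical bound $|\psi_j|\le1$, the generating function and Mehler's formula:
\begin{align}
&\sum_j\psi_j(x)\frac{z^j}{\sqrt{j!}}=\pi^{-1/4}\exp(-x^2/2+\sqrt2xz-z^2/2),\label{gf}\\
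&\sum_j\lambda^j\psi_j(x)\psi_j(y)=\frac1{\sqrt{\pi(1-\lambda^2)}}
\exp\Big(-\frac{u_1(x+y)^2}4-\frac{(x-y)^2}{4u_1}\Big),\label{mehler}
\end{align}
where $u_1=(1-\lambda)/(1+\lambda)$. Let $l_n^2=a_n\sqrt{1-\beta_n^2}$. Fix a smooth nonzero
$\chi:\mathbb{R}\to[0,1]$ supported in $[0,1/2]$. For finitely many coefficients $b_j\ge0$, take
\begin{align*}
g(t,m)=\epsilon\chi(t)\sum_jb_j\psi_{2j}\Big(\frac{m-a_nt}{l_n}\Big).
\end{align*}
Given $\xi_0=t$, the pair $((\xi_1-a_nt)/l_n,(\xi_2-a_nt)/l_n)$ has independent sum and
difference, with variances $2/u_{1n}$ and $2u_{1n}$. Its density is thus
$\sqrt{1-\lambda_n^2}/(2\sqrt\pi)$ times the kernel (\ref{mehler}) at $\lambda_n$. By
orthonormality,
\begin{align}
0\le F(G_n)\le\epsilon^2\sum_j\lambda_n^{2j}b_j^2.\label{F}
\end{align}
For standard normal $Z$, (\ref{gf}) gives
\begin{align*}
\sum_jE[\psi_j(sZ+y)]\frac{z^j}{\sqrt{j!}}
=\frac{\pi^{-1/4}}{\sqrt{1+s^2}}\exp\Big(\frac{s^2-1}{s^2+1}\cdot\frac{z^2}2
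+\frac{\sqrt2yz-y^2/2}{1+s^2}\Big).
\end{align*}
To compute $\mu(t)$ we need $s=\tau_\eta/l_n$ and $y=-a_nt/l_n$, both of which are bounded.
Under (\ref{good}), $s^{-2}\to u_2$, so $\zeta_\eta=(s^2-1)/(s^2+1)$ tends to $\zeta$ uniformly.
The even part in $z$ of the right side is a positive multiple of
$e^{\zeta_\eta z^2/2}\cosh(\sqrt2yz/(1+s^2))$, and both factors have nonnegative Taylor
coefficients. Therefore
\begin{align*}
E[\psi_{2j}(sZ+y)]\ge c\,\zeta_\eta^j\frac{\sqrt{(2j)!}}{2^jj!}\ge c\,\zeta_\eta^j(j+1)^{-1/4}.
\end{align*}
Since $\mu$ vanishes on $[1/2,1]$,
\begin{align}
\nu(\ell_0)\ge c\,\epsilon\sum_jb_j\zeta_\eta^j(j+1)^{-1/4}.\label{nu}
\end{align}

For (a), take $b_0=n^{-1/2}$ and all other coefficients zero.

For (c), take $b_J=1$ with $J=\lceil\log n/(2\log(1/\lambda_n))\rceil$ and all other
coefficients zero. Then (\ref{F}) is at most $\epsilon^2/n$, and (\ref{nu}) is $n^{-r+o(1)}$.

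For (b), fix an integer $J$ and put $D_J^2=\sum_{j=0}^J(j+1)^{-1/2}$. Take
$b_j=n^{-1/2}D_J^{-1}\lambda_n^{-j}(j+1)^{-1/4}$ for $j\le J$. Then $|g|\le\epsilon$ for large
$n$, and (\ref{F}) is at most $\epsilon^2/n$. Because $\zeta=\lambda$, (\ref{nu}) gives
$\liminf_n\sqrt n\rho_n\ge c\,\epsilon D_J$, with $c$ and $\epsilon$ free of $J$. Let
$J\to\infty$.

For (d), apply the prior to $n-1$ covariates and let the others be independent standard normal
variables. Now $\beta_n=O(1/n)$, so (\ref{conc}) still holds if we adjust $G_n$ to have partial
correlation zero. Take $l_n^2=a_n$, $b_1=1$ and all other coefficients zero. Given $\xi_0$, the
two arguments of $\psi_2$ in $F(G_n)$ are independent standard normal variables. Moreover
$E[\psi_2(Z)]=E[Z\psi_2(Z)]=0$, by orthogonality to $\psi_0$ and $\psi_1$. Thus
$g(\xi_0,\xi_1)g(\xi_0,\xi_2)$ is orthogonal to every polynomial of degree at most two in $\xi$,
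including the covariance scores. So $F(G_n)=0$ and $\nabla F(G_n)=0$, and Lemma \ref{LB}
applies. Here $\zeta_\eta\to\tau^2/(2+\tau^2)>0$, so (\ref{nu}) is bounded away from zero.
\hfill$\square$

\section{Appendix for Section \ref{gen}}

Let $n_0=\lfloor(n+k)/2\rfloor$ and $v=k/(n_0-k)$. In this appendix, $\hat m(\cdot)$ and
$\hat\sigma$ come from least squares on the first $n_0$ observations. For a function $W$, let
$\bar W(x)=E[W(x+\sqrt vZ)]$ with $Z$ standard normal, and define
\begin{align*}
\hat N_W(t)=\frac{\hat\sigma}{n-n_0}\sum_{i>n_0}Y_i\,
W\Big(\frac{T_i-\hat m(X_i)}{\hat\sigma}\Big)1(0\le T_i<t).
\end{align*}

\begin{lemma}\label{LC}
Suppose Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. Let $W$, which may depend on $n$, be
continuously differentiable with $|W(u)|+|W'(u)|\le\Lambda e^{C_3|u|}$ for a fixed $C_3$. With
$x_s=(s-m(X))/\sigma$,
\begin{align*}
\sup_{t\in[0,1]}\Big|\hat N_W(t)-\int_0^tE[\gamma(s,X)f(x_s)\bar W(x_s)]ds\Big|
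=O_p(\Lambda n^{-1/2}).
\end{align*}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{LC}:}\\
Least squares is affine equivariant, so we may take $X\sim\N(0,I)$. Write
$(\hat m(x)-m(x))/\sigma=\delta_0+x'\delta$. After centering, $\delta$ is the coefficient from
regressing a vector $\tilde U\in\mathbb{R}^{n_0-1}$ on an independent standard normal
$(n_0-1)\times k$ matrix. The fourth moment gives $|\tilde U|^2/n_0=1+O_p(n^{-1/2})$. By rotation
invariance we may replace $\tilde U$ with $|\tilde U|\Gamma_0/|\Gamma_0|$ for an independent
standard normal vector $\Gamma_0$. The coefficient vector in the regression of $\Gamma_0$ has
squared length distributed as $\chi_k^2/\chi_{n_0-k}^2$, and its residual sum of squares is
$\chi^2_{n_0-1-k}$. Hence $|\delta|^2=v+O_p(n^{-1/2})$ and
$\hat\sigma/\sigma=1+O_p(n^{-1/2})$. The sample mean $\bar X$ is independent of $\delta$, so
$\delta_0=\bar U-\bar X'\delta=O_p(n^{-1/2})$. Since $\delta$ is spherically symmetric, there is
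$\Gamma\sim\N(0,I_k)$, parallel to $\delta$ and independent of the second subsample, with
$|\delta-\sqrt{v/k}\,\Gamma|=O_p(n^{-1/2})$.

If $T_i\in[0,1]$, then $|U_i|\le C(1+|m_i|)$, which has bounded exponential moments of every
order. Condition on the first subsample and $\Gamma$, and apply the mean value theorem and the
Cauchy--Schwarz inequality. Up to a uniform error $O_p(\Lambda n^{-1/2})$, we may replace the
weight in $\hat N_W$ with $\sigma W(U_i-\sqrt{v/k}\,X_i'\Gamma)$. Given $\Gamma$, the result is
an i.i.d.\ average over a VC class whose envelope has $L_2$ norm $O_p(\Lambda)$. By Theorem
2.14.1 of van der Vaart and Wellner (1996), it is uniformly within $O_p(\Lambda n^{-1/2})$ of its
conditional mean $\int_0^t\Xi_s(\Gamma)ds$, where
\begin{align*}
\Xi_s(\Gamma)=E\big[\gamma(s,X)f(x_s)W(x_s-\sqrt{v/k}\,X'\Gamma)\big|\Gamma\big].
\end{align*}
Bessel's inequality gives $|E[X\phi(X)]|^2\le E[\phi(X)^2]$ for any $\phi$. Together with the
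Gaussian Poincar\'e inequality, this yields
\begin{align*}
\var(\Xi_s(\Gamma))\le E|\nabla\Xi_s|^2
\le\frac vkE\big[f(x_s)^2W'(x_s-\sqrt{v/k}\,X'\Gamma)^2\big]\le C\Lambda^2/k.
\end{align*}
The last step uses $E[\exp(aX'\Gamma/\sqrt k)]=(1-a^2/k)^{-k/2}$, which is bounded for fixed $a$
and large $k$. Finally, given $X$, the variable $\sqrt{v/k}\,X'\Gamma$ is distributed as
$\sqrt vZ|X|/\sqrt k$, and $E[(|X|/\sqrt k-1)^2]\le C/k$. The mean value theorem gives
$|E[\Xi_s]-E[\gamma(s,X)f(x_s)\bar W(x_s)]|\le C\Lambda k^{-1/2}$. Integrating both bounds over
$s\in[0,1]$ completes the proof. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{T6}:}\\
\emph{Part (b).} Let $S$ be the entire extension of $1/f$. Following Stefanski (1989), take
$W(u)=E[S(u+\mathrm{i}\sqrt vZ)]$. This function is real, and it satisfies the condition of Lemma
\ref{LC} with bounded $\Lambda$ by Cauchy's estimate. The mean value property gives
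$\bar W=S$. So $\hat N_W$ estimates $N$ with uniform error $O_p(n^{-1/2})$. For the lower bound,
fix the law of $(T,X)$, let $Y\in\{-1,1\}$, and compare $\gamma=0$ with
$\gamma=\epsilon n^{-1/2}\chi(t)$, where $\chi$ is as in Appendix \ref{appB}. The chi-square
divergence is at most $e^{\epsilon^2}-1$.

\medskip
\emph{Part (a), sufficiency.} Suppose $|S(z)|\le Ce^{C_4|z|^2}$, and choose $s$ with
$1/(2s^2)=2C_4+2$. For $L\ge1$, let $\chi_L(z)=\int_{-L}^L\varphi_s(z-u)du$ and
$S_L=S\chi_L$. Since $(x-u)^2\ge x^2/2-L^2$ for $|u|\le L$,
\begin{align*}
|S_L(x+\mathrm{i}y)|\le C\exp(CL^2-x^2+Cy^2).
\end{align*}
Shifting the contour shows that the Fourier transform satisfies
$|\hat S_L(\omega)|\le C\exp(CL^2-c\omega^2)$. Let $W$ be the function with Fourier transform
$\hat S_L(\omega)e^{v\omega^2/2}1(|\omega|\le DL)$. For a large constant $D$, we have
$|\bar W-S_L|\le Ce^{-L^2}$ and $|W|+|W'|\le Ce^{C_5L^2}$ on $\mathbb{R}$. Because
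$fS_L=\chi_L$, and $x_t$ is normal with bounded mean and variance,
\begin{align*}
E|f(x_t)\bar W(x_t)-1|\le E[1-\chi_L(x_t)]+Ce^{-L^2}\le Ce^{-cL^2}.
\end{align*}
Lemma \ref{LC} with $L^2=\log n/(4C_5)$ gives a polynomial rate.

\medskip
\emph{Part (a), necessity.} We isolate a normal component of $f$ and reveal everything else.

Let $p_0=\kappa/2$, and let $f_L$ be $f$ conditioned on $[-L,L]$. For large $L$ and then small
$s$,
\begin{align*}
(1-p_0)f_L*\varphi_s\le(1-p_0/2)f.
\end{align*}
On $[-L-1,L+1]$ this holds because $f*\varphi_s\to f>0$ uniformly there. Outside this interval it
follows from $f_L*\varphi_s(u)\le\varphi_s(u/(L+1))$ and Assumption \ref{A3}. For small $s$, the
ratio $\varphi_s/f$ is also bounded. Hence, for some $p_1\in(0,1)$ and some density $f_0$,
\begin{align*}
f=p_0f_0+(1-p_0)\{(1-p_1)f_L*\varphi_s+p_1\varphi_s\}.
\end{align*}

Use the prior of Appendix \ref{appB} and generate the errors from this decomposition. Each unit
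belongs to a set $\mathcal{I}$ with probability $p_0$, and then $U_i\sim f_0$. Otherwise
$U_i=A_i+sZ_i$, where $Z_i$ is standard normal, and independently $A_i=0$ with probability $p_1$
and $A_i\sim f_L$ with probability $1-p_1$. Let $Y_i\in\{-1,1\}$ be an independent fair sign
under the null. Under the alternative, give it mean $g(T_i,m_i)$ if $i\notin\mathcal{I}$ and
$A_i=0$, and mean zero otherwise. Given $\eta$, the observations are i.i.d., and under the
alternative
\begin{align}
\gamma(t,x)=(1-p_0)p_1\,g(t,m(x))\frac{\varphi_s(t-m(x))}{f(t-m(x))}.\label{gam}
\end{align}

Reveal $\mathcal{I}$, the pairs $(m_i,U_i)$ for $i\in\mathcal{I}$, and the $A_i$ for
$i\notin\mathcal{I}$. This can only increase the total variation distance. Condition on
$\mathcal{I}$, whose size $n_1$ lies in $[\kappa n/4,3\kappa n/4]$ with probability approaching
one. Put $T_i^*=T_i-A_i=m_i+sZ_i$ for $i\notin\mathcal{I}$. Let $\tilde\m$ be a conditionally
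independent copy of $\m$ given $(\X,\m_{\mathcal{I}},\T^*)$. Arguing as for (\ref{chi}) and
averaging over the $A_i$, one plus the chi-square divergence equals
\begin{align*}
E\Big[\prod_{i\notin\mathcal{I}}\{1+p_1g(T_i^*,m_i)g(T_i^*,\tilde m_i)\}\Big].
\end{align*}

We check the conditions of Lemma \ref{LB} for
$V=(T_i^*,m_i,\tilde m_i)_{i\notin\mathcal{I}}$, which has $n-n_1$ rows. Its law is
left-invariant, because the law of $(\X,\m)$ is invariant under rotations that fix the
coordinates in $\mathcal{I}$. Let $\mathcal{V}$ be the set of vectors in the column space of $\X$
that vanish on $\mathcal{I}$. It has dimension $k-n_1$ almost surely. Write $\m=\m^0+\m^1$ with
$\m^1\in\mathcal{V}$ and $\m^0\perp\mathcal{V}$. Given $\X$, the two parts are independent, and
observing $\m_{\mathcal{I}}$ is equivalent to observing $\m^0$. Let $o$ be the restriction of
$\m^0$ to the complement of $\mathcal{I}$. Then $V=o\,(1,1,1)+V^1$, where $V^1$ is the array of
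Appendix \ref{appB} with $\mathcal{V}$ in place of the column space and with noise variance
$s^2$. Each term of $V'V$ concentrates:
\begin{itemize}
\item The Gram matrix of $V^1$ is a sum of outer products of independent normal vectors, as
before.
\item We have $|o|^2=|\m^0|^2-|\m_{\mathcal{I}}|^2$. Here $|\m^0|^2\sim\varsigma^2\chi_{n_1}^2$
and $|\m|^2\sim\varsigma^2\chi_k^2$, and $|\m_{\mathcal{I}}|^2/|\m|^2$ is
Beta$(n_1/2,(n-n_1)/2)$ and independent of $|\m|$.
\item The cross term is $o'V^1=(s\sum_io_iZ_i,0,0)$, and $\sum_io_iZ_i\sim\N(0,|o|^2)$ given $o$.
\end{itemize}
So (\ref{conc}) holds with the exchangeable matrix $G_n=E[V'V]/(n-n_1)$. Under $\N(0,G_n)$,
$\xi_1$ has variance $\tau_n^2$, and $\xi_0-\xi_1$ is independent of $\xi_1$ with variance $s^2$.
In addition,
\begin{align*}
\tfrac12\var(\xi_1-\xi_2)=\frac{k-n_1}{n-n_1}\cdot\frac{\varsigma^2s^2}{\varsigma^2+s^2}.
\end{align*}
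The variance of $\xi_1$ given $\xi_0$ is $a_n^*=\tau_n^2s^2/(\tau_n^2+s^2)$, so the partial
correlation $\beta_n^*$ satisfies
\begin{align*}
1-\beta_n^*=\frac{k-n_1}{n-n_1}\cdot\frac{\tau_n^2+s^2}{\tau_n^2+s^2k/n}.
\end{align*}
The first factor is bounded away from zero and is at most $k/n$. Therefore $\beta_n^*$ stays in
a compact subset of $(0,1)$.

Now take $g(t,m)=\epsilon\re\{\chi(t)e^{\mathrm{i}\omega(t-m)}\}$, where $\omega$ is real and
$\chi$ is any continuous complex function supported in $[0,1/2]$ with $|\chi|\le1$. The
conditional characteristic functions of $\xi_1-\xi_2$ and $\xi_1+\xi_2$ give
\begin{align*}
|F(G_n)|\le\epsilon^2\exp\{-\omega^2a_n^*(1-\beta_n^*)\}.
\end{align*}
This is at most $\epsilon^2/n$ if $\omega^2\ge D\log n$ for a large constant $D$. Lemma \ref{LB},
applied to $\sqrt{p_1}g$, bounds the divergence uniformly over such $\omega$ and $\chi$.

Let $K_t(u)=\varphi_s(u)\varphi_\tau(t-u)/f(u)$ and
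$\hat K_t(\omega)=\int e^{\mathrm{i}\omega u}K_t(u)du$. Under (\ref{good}), the law of $m(X)$ is
within $O(n^{-1/4})$ of $\N(0,\tau^2)$ in total variation. By (\ref{gam}),
\begin{align*}
\nu(\ell_0)=\epsilon(1-p_0)p_1\re\int_0^{1/2}\chi(t)\hat K_t(\omega)dt+O(n^{-1/4}).
\end{align*}
Fix a small $\epsilon$ and take the supremum over $\chi$. For all large $n$ and all
$\omega^2\ge D\log n$,
\begin{align*}
\int_0^{1/2}|\hat K_t(\omega)|dt\le C(\rho_n+n^{-1/4}).
\end{align*}
Suppose $\rho_n=O(n^{-\delta})$. Choosing $n=\lfloor e^{\omega^2/D}\rfloor$ bounds the left side
by $Ce^{-c\omega^2}$ for all large $|\omega|$. By Fubini's theorem,
$\int|\hat K_t(\omega)|e^{c\omega^2/2}d\omega<\infty$ for some $t$. The function $K_t$ is
continuous and integrable, so Fourier inversion extends it to an entire function bounded by
$Ce^{C|z|^2}$. Dividing by $\varphi_s(z)\varphi_\tau(t-z)$ gives the required extension of $1/f$.
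\hfill$\square$

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Baraud, Y., S. Huet, and B. Laurent (2005). Testing convex hypotheses on the mean
of a Gaussian vector. Application to testing qualitative hypotheses on a regression function.
\emph{Annals of Statistics} 33.

Barthe, F., D. Cordero-Erausquin, M. Ledoux, and B. Maurey (2011). Correlation and
Brascamp--Lieb inequalities for Markov semigroups. \emph{International Mathematics Research
Notices} 2011, 2177--2216.

Barthe, F., D. Cordero-Erausquin, and B. Maurey (2006). Entropy of spherical marginals and
related inequalities. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 86.

Carlen, E. A., E. H. Lieb, and M. Loss (2004). A sharp analog of Young's inequality on $S^N$ and
related entropy inequalities. \emph{Journal of Geometric Analysis} 14.

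Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 48.

Cattaneo, M. D., M. Jansson, and X. Ma (2019). Two-step estimation and inference with possibly
many included covariates. \emph{Review of Economic Studies} 86.

Celentano, M. and M. J. Wainwright (2023). Challenges of the inconsistency regime: Novel
debiasing methods for missing data models. arXiv:2309.01362.

Chen, X., L. Liu, and R. Mukherjee (2024). Method-of-moments inference for GLMs and doubly
robust functionals under proportional asymptotics. arXiv:2408.06103.

Chetverikov, D. (2019). Testing regression monotonicity in econometric models.
\emph{Econometric Theory} 35.

Cook, J. R. and L. A. Stefanski (1994). Simulation-extrapolation estimation in parametric
measurement error models. \emph{Journal of the American Statistical Association} 89.

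Ghurye, S. G. and I. Olkin (1969). Unbiased estimation of some multivariate probability
densities and related functions. \emph{Annals of Mathematical Statistics} 40.

Hirano, K. and G. W. Imbens (2004). The propensity score with continuous treatments. In
\emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}. Wiley.

Hsu, Y.-C., M. Huber, Y.-Y. Lee, and C.-A. Liu (2022). Testing monotonicity of mean potential
outcomes in a continuous treatment with high-dimensional data. arXiv preprint, first posted June
2021, version of August 4, 2022.

Jiang, K., R. Mukherjee, S. Sen, and P. Sur (2025). A new central limit theorem for the
augmented IPW estimator: Variance inflation, cross-fit covariance and beyond. \emph{Annals of
Statistics} 53.

Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of
positivity/monotonicity/convexity. \emph{Annals of Statistics} 30, 498--527.

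Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight
estimation. \emph{Econometrica} 78.

Kiefer, J. and R. Schwartz (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully
invariant tests for classical multivariate normal problems. \emph{Annals of Mathematical
Statistics} 36.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with
applications to estimating the unseens. arXiv:1902.05616.

Robins, J. M., M. A. Hern\'an, and B. Brumback (2000). Marginal structural models and causal
inference in epidemiology. \emph{Epidemiology} 11.

Rosenbaum, P. R. (1987). Model-based direct adjustment. \emph{Journal of the American
Statistical Association} 82.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with
application to measurement error models. \emph{Communications in Statistics, Theory and
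Methods} 18.

Su, F., W. Mou, P. Ding, and M. J. Wainwright (2023). When is the estimated propensity score
better? High-dimensional analysis and bias correction. arXiv:2303.17102.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}.
Springer.

Wang, Y. and R. D. Shah (2024). Debiased inverse propensity score weighting for estimation of
average treatment effects with high-dimensional confounders. \emph{Annals of Statistics} 52.

\endgroup
\end{document}
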